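# Minimax Localization of Many Weak Change Points in the Normal Mean Shift Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how accurately one can locate $K$ change points that are too weak to be detected individually. The regime means are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma$ known, and the noise is standard normal. The change points do not depend on the means and are arbitrary, subject to all spacings being of order $\Delta$. Put $s=\Delta\operatorname{tr}\Sigma$ and $d=(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$, and let $K$ be large.

If the means are hidden and $s$ is small, the minimax error per change point has order $\Delta\min\{K,\sqrt{Kd}/s\}$. If the means are given and $s(1+\ln d)^2$ is small, it has order $\Delta\min\{K,\sqrt{Kd}/s,\,d/s^3\}$. The last term is free of $K$ and proportional to the sixth power of the noise level. A near-linear-time algorithm attains both rates. Exact message passing with a uniform location prior is inconsistent for small fixed $s$, even with the true means.

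## A Preliminary

Our starting point is the variational change point method of [S]. It gives the regime means a normal prior and passes messages over the ordered locations. Its argument for location consistency keeps $K$ fixed and lets every segment grow, so that the parameters inside the messages approach the true ones.

This leaves two questions. How weak can the segments be before location consistency is lost? How much does a correct list of regime parameters help? Theorem 1 answers both for mean shifts with comparable spacings. We use no result of [S].

### A.1 Change Point Localization Methods

**Least squares and CUSUM:** Wang et al. (2020) and Verzelen et al. (2023) obtain optimal rates for detectable change points. A jump of size $\kappa$ in noise of level $\sigma$ is located to order $\sigma^2/\kappa^2$ once $\Delta\kappa^2/\sigma^2$ exceeds a logarithmic threshold. The Wasserstein lower bound of Verzelen et al. fixes the means and confines each change point to its own interval, so it cannot capture errors that span many segments.

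**Variational methods:** Berlind et al. (2025) prove near-optimal rates for the single-change components of their model, again above a logarithmic threshold.

**Template matching:** Arias-Castro & Zheng (2020) study a known template with one unknown shift. When our means are given, they form a template with an unknown time warp.

**Path detection:** Arias-Castro et al. (2008) and Chatterjee & Zeitouni (2018) test for a faint path in an array of independent normal variables. The corresponding array here consists of the inner products between observations and means. It has low rank, and its entries are strongly dependent.

We know of no earlier matching localization bounds in the regime of Theorem 1.

Several ingredients are borrowed. We use moving sums as in Eichinger & Kirch (2018), and our correction step adapts the delay-lock discriminator of Spilker (1963). The paths of Lemma 3 come from Häggström & Mossel (1998), following Benjamini et al. (1998). Arias-Castro et al. (2008) used these paths for testing lower bounds. Evaluating a second moment through the cycles of a matching, as in Lemma 4, is familiar from correlation testing (Wu et al., 2023).

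### A.2 Probabilistic Tools

We write $|\cdot|$ for Euclidean norm or cardinality, $\|\cdot\|$ for operator norm, and $\|\cdot\|_p$ for the $L^p$ norm.

**T1** (hypercontractivity; Janson, 1997, Chapter 5). A polynomial $P$ of degree at most two in jointly normal variables satisfies $\|P\|_p\le(p-1)\|P\|_2$ for $p\ge2$. Hence a centered normal vector satisfies $\||Z|\|_p\le C_p(\mathbb E|Z|^2)^{1/2}$.

**T2** (a Gaussian integral). Let $p_E$ be the density of $\mathcal N(0,I+E)$. For symmetric $E,E'$ of norm less than one,
$$\int p_Ep_{E'}/p_0=\det(I-EE')^{-1/2}.$$

**T3** (Kolmogorov–Rogozin inequality; Rogozin, 1961). Suppose a real random variable lies in each closed interval of length $\lambda$ with probability at most $1/2$. Then a sum of $m$ independent copies lies in each such interval with probability at most $C/\sqrt m$, with $C$ absolute.

## B Normal Mean Shift Model

### B.1 Setup and Main Result

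**A1:** There are integers $0=T_0<T_1<\dots<T_K<T_{K+1}=N$. The label of time $t$ is $z_t=\#\{1\le k\le K:T_k<t\}$. We observe
$$y_t=u_{z_t}+\xi_t\in\mathbb R^D,\qquad t=1,\dots,N.$$
The means $u_0,\dots,u_K\sim\mathcal N(0,\Sigma)$ and the noises $\xi_t\sim\mathcal N(0,I)$ are all independent. The matrix $\Sigma\ne0$ is known.

**A2:** The vector $T$ is deterministic. It lies in the class $\mathcal T$ defined by $\Delta\le T_k-T_{k-1}\le\alpha\Delta$ for $1\le k\le K+1$. Here $\Delta\ge1$ and $\alpha\ge3$ are known integers.

**A3:** The average spacing satisfies $2\Delta\le N/(K+1)\le(\alpha-1)\Delta$.

**A4:** The signal-to-noise ratio per segment, $s=\Delta\operatorname{tr}\Sigma$, is at most $1$.

Define the effective dimension $d$ and the scale $\nu$ by
$$d=\frac{(\operatorname{tr}\Sigma)^2}{\operatorname{tr}\Sigma^2}\in[1,D],\qquad \nu=\frac d{s^2}=\frac1{\Delta^2\operatorname{tr}\Sigma^2}\ge1 .$$
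For an isotropic prior, as in [S], $d=D$. The minimax risk is
$$\inf_{\hat T}\ \sup_{T\in\mathcal T}\ \frac1K\sum_{k=1}^K\mathbb E|\hat T_k-T_k|,$$
where the expectation covers the means, the noise and any randomization. We denote it by $\mathcal R_{\rm hidden}$ when $\hat T$ sees only the observations. We denote it by $\mathcal R_{\rm given}$ when $\hat T$ also sees the ordered list $u_0,\dots,u_K$.

Throughout, $c$, $C$, $K_0$ and the constants in $\asymp$ are positive and depend only on $\alpha$. Constants $C_p$ may also depend on $p$.

**Theorem 1.** *Assume A1–A4 and $K\ge K_0$.*

1. *If $s\le c$, then*
$$\mathcal R_{\rm hidden}\asymp\Delta\min\Big\{K,\ \frac{\sqrt{Kd}}s\Big\}.$$
2. *If $s\le c/(1+\ln d)^2$, then*
$$\mathcal R_{\rm given}\asymp\Delta\min\Big\{K,\ \frac{\sqrt{Kd}}s,\ \frac d{s^3}\Big\}.$$

*The upper bounds hold for all $s\le1$ and for each $\mathbb E|\hat T_k-T_k|$ separately. They are attained with $O(ND\ln N)$ operations in an eigenbasis of $\Sigma$.*

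Under the conditions of part 2, there are three consequences.

- Location consistency, meaning a risk of $o(N)$, is possible exactly when $Ks^2/d\to\infty$. The threshold is the same whether the means are hidden or given.
- Knowing every mean improves the risk by at most a constant factor until $K$ reaches order $d/s^4$.
- Beyond that point, $\mathcal R_{\rm given}$ stops growing. For scalar data with prior variance $\kappa^2$ and noise variance $\sigma^2$, its order is $\sigma^6/(\Delta^2\kappa^6)$.

The exponent has a short informal explanation. Squared differences of the data count the change points, and this count drifts by $\sqrt{\nu n}$ over $n$ segments. It therefore stays within $w$ labels for about $w^2/\nu$ segments. Correlating the data with a band of $w$ means yields a signal-to-noise ratio of $s/w$ per segment. The total, $sw/\nu$, reaches one at $w=\nu/s=d/s^3$.

### B.2 Updating Formulas

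Draw independent $\xi'_t\sim\mathcal N(0,I)$ and put $y_t^\pm=y_t\pm\xi_t'$. The two noise sequences $\xi^\pm=\xi\pm\xi'$ are independent, each with covariance $2I$.

**Step 1 (counting).** Let $h=\lceil\Delta/2\rceil$ and $H=\sum_{|j|<h}(h-|j|)^2$. For $h\le t\le N-h$, set
$$m_t=\sum_{j=1}^h\big(y^+_{t+j}-y^+_{t+1-j}\big),\qquad e_t=\frac{m_t^\top\Sigma m_t-4h\operatorname{tr}\Sigma}{2H\operatorname{tr}\Sigma^2}.$$
Set $e_t=0$ for other $t$. The preliminary label estimate is $\tilde z_t=\sum_{t'<t}e_{t'}$.

**Step 2 (correction).** Halve $\{1,\dots,N\}$ repeatedly, so that intervals at level $i$ have length $2^{-i}N$, rounded up or down. Put
$$\rho_i=\Big(\frac{2^{-i}Ns^2}{\Delta\nu}\Big)^{1/3},\qquad w_i=\frac{\rho_i^2\nu}s .$$
We use the levels $i=0,\dots,i_*$ for which $\rho_i\ge10$. If there are none, or if the means are hidden, set $\hat z=\tilde z$ and go to Step 3.

Let $\psi(x)=x$ for $|x|\le2$, and $\psi(x)=\operatorname{sgn}(x)(4-|x|)_+$ otherwise. An interval $W$ at level $i$ receives an offset $a$ from its parent, and the root receives $0$.

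Write $w=w_i$, and round $a$ to the nearest multiple $\bar a$ of $w/10$. Cut $W$ into consecutive blocks $B$ of length $\lfloor w\Delta/20\rfloor$, the last possibly shorter. Let $t_B$ be the first point of $B$. Compute
$$V(x)=\sum_{k=0}^K\psi\Big(\frac{k-x}w\Big)u_k,\qquad G(\bar a)=\frac1{|W|\operatorname{tr}\Sigma}\sum_B\Big\langle\sum_{t\in B}y_t^-,\ V(\bar a+\tilde z_{t_B})\Big\rangle .$$
The new offset is
$$a^{\rm new}=\bar a+w\max\{-2,\min\{2,G(\bar a)\}\}.$$
It is passed to both children of $W$. At level $i_*$, set $\hat z_t=\tilde z_t+a^{\rm new}$ for $t\in W$.

**Step 3 (locations).** Output $\hat T_k=\#\{t:\hat z_t<k-\tfrac12\}$.

Step 1 costs $O(ND)$ using prefix sums. One evaluation of $V$ costs $O(wD)$, so each level of Step 2 also costs $O(ND)$. There are $O(\ln N)$ levels, and Step 3 requires one sort.

## C Proof of Theorem 1

### C.1 The Upper Bound

Fix $T\in\mathcal T$. Let $\eta_t=z_t-\tilde z_t$ be the counting error, so that $\eta_1=0$.

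**Lemma 1.** *For $p>2$ and every interval $W$ with $|W|\ge\Delta$,*
$$\Big\|\max_{t,t'\in W}|\eta_t-\eta_{t'}|\Big\|_p\le C_p\sqrt{\nu|W|/\Delta}.$$

**Proof:** Since $2h-1\le\Delta$, at most one change point satisfies $|t-T_k|<h$. It contributes $(h-|t-T_k|)(u_k-u_{k-1})$ to $m_t$. Thus
$$m_t\sim\mathcal N(0,\,4hI+2\omega_t\Sigma),\qquad \omega_t=\sum_{k=1}^K(h-|t-T_k|)_+^2\le h^2,$$
and $\mathbb Ee_t=\omega_t/H$. Every $t$ with $\omega_t>0$ lies in $[h,N-h]$, so each change point contributes exactly one to $\sum_t\mathbb Ee_t$. A partial sum cuts through at most one such contribution. Hence $|\mathbb E\eta_t|\le1$.

Because $h\|\Sigma\|\le s\le1$, the covariance of $m_t$ has norm at most $6h$. With $H\ge h^3/3$, this gives
$$\operatorname{Var}e_t\le\frac{2(6h)^2\operatorname{tr}\Sigma^2}{(2H\operatorname{tr}\Sigma^2)^2}\le\frac{C\nu}{\Delta^2}.$$
If $|t-t'|\ge(\alpha+2)\Delta$, then $e_t$ and $e_{t'}$ involve different means and different noises, so they are independent. By T1, a centered sum of $\ell$ consecutive terms has $L^p$ norm at most $C_p\sqrt{\nu\ell/\Delta}$.

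Every initial part of $W$ is a disjoint union of dyadic pieces, with at most one of each length $2^j$. There are at most $|W|/2^j$ possible pieces of that length. The largest centered partial sum therefore has norm at most
$$C_p\sum_{2^j\le|W|}(|W|/2^j)^{1/p}\sqrt{\nu2^j/\Delta}\le C_p\sqrt{\nu|W|/\Delta}.$$
The bias is absorbed because $\nu|W|/\Delta\ge1$. □

Call an offset $a$ *good* for an interval $W$ at level $i$ if $|a-\eta_t|\le w_i$ for all $t\in W$.

**Lemma 2.** *For each interval $W$ at a level $i\le i_*$, there is an event $\Omega_W$ with $\mathbb P(\Omega_W^c)\le C\rho_i^{-8}$ on which the following hold. The oscillation of $\eta$ on $W$ is at most $w_i$. Every good offset is updated to an $a^{\rm new}$ with $|a^{\rm new}-\eta_t|\le w_i/2$ for all $t\in W$.*

**Proof:** Drop the index $i$, and set $p=40$ and $\delta=\rho^{-1/4}/10$. The definitions give $w\ge100$ and $|W|\asymp\Delta w\rho/s$. Consequently
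$$\sqrt{\nu|W|/\Delta}\asymp w\rho^{-1/2},\qquad \frac w{|W|\operatorname{tr}\Sigma}\asymp\frac1\rho,\qquad \#\{\text{blocks}\}\le\frac{C|W|}{w\Delta}.\tag{1}$$
Let $S_B=\sum_{t\in B}u_{z_t}$. The function $V$ is continuous and piecewise linear. Each of $V(x)$ and $V'(x)$ involves at most $9w$ means. By T1,
$$\||S_B|\|_{2p}\le C\Delta\sqrt{w\operatorname{tr}\Sigma},\quad \||V(x)|\|_{2p}\le C\sqrt{w\operatorname{tr}\Sigma},\quad \||V'(x)|\|_{2p}\le C\sqrt{\operatorname{tr}\Sigma/w}.\tag{2}$$
We bound three sources of error.

*1. Signal at deterministic centers.* For fixed $|x|\le1.5w$, define
$$F(x)=\frac1{|W|\operatorname{tr}\Sigma}\sum_B\langle S_B,V(z_{t_B}+x)\rangle .$$
Its mean is the average of $\psi((z_t-z_{t_B}-x)/w)$ over $t\in W$, where $B$ is the block containing $t$. We have $0\le z_t-z_{t_B}\le w/20+1\le0.06w$, so $\psi$ acts as the identity here. Therefore
$$|w\,\mathbb EF(x)+x|\le0.06w.\tag{3}$$

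The sum in $F(x)$ has the form $\sum_{k,l}q_{kl}\langle u_k,u_l\rangle$ with $|q_{kl}|\le2\alpha\Delta$. A coefficient vanishes unless regime $k$ meets $W$ and $|k-l|\le6w$. The variance of the sum is thus at most $2\operatorname{tr}\Sigma^2\sum q_{kl}^2\le C\Delta|W|w\operatorname{tr}\Sigma^2$. By T1 and (1),
$$\|F(x)-\mathbb EF(x)\|_p\le C\rho^{-1/2}.$$

*2. Random displacement of the centers.* The actual centers depend on the means, so we bound their effect uniformly. Moving each center by at most $2\delta w$ changes $F(x)$ by at most
$$P(x)=\frac1{|W|\operatorname{tr}\Sigma}\sum_B|S_B|\int_{-2\delta w}^{2\delta w}|V'(z_{t_B}+x+v)|\,dv .$$
The Minkowski and Hölder inequalities, with (1) and (2), give $\|P(x)\|_p\le C\delta$.

*3. Noise.* Call a multiple $\bar a$ of $w/10$ *admissible* if $|\bar a-\eta_t|\le1.1w$ throughout $W$. There are at most $23$ admissible values, and they are determined by $(u,\xi^+)$.

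Let $Z(\bar a)$ be the part of $G(\bar a)$ due to $\xi^-$. Conditionally on $(u,\xi^+)$, it is centered normal. For admissible $\bar a$, its variance is at most
$$\sigma_*^2=\frac2{(|W|\operatorname{tr}\Sigma)^2}\sum_B|B|\sup_{|x|\le1.5w}|V(z_{t_B}+x)|^2 .$$
Bound each supremum of $|V|$ by $|V(z_{t_B})|$ plus an integral of $|V'|$. Then (1) and (2) give $\|\sigma_*\|_p\le C\rho^{-1/2}$.

Let $\Omega_W$ be the event that all of the following hold:

- the oscillation of $\eta$ on $W$ is at most $\delta w$;
- $|F(x)-\mathbb EF(x)|\le0.1$ and $P(x)\le0.1$ for every $x\in\delta w\mathbb Z$ with $|x|\le1.5w$;
- $|Z(\bar a)|\le0.1$ for every admissible $\bar a$.

By Lemma 1, Markov's inequality and a union bound,
$$\mathbb P(\Omega_W^c)\le C(\rho^{-10}+\rho^{1/4}\rho^{-10}+\rho^{-20})\le C\rho^{-8}.$$

Suppose $\Omega_W$ holds and $a$ is good. Then $\bar a$ is admissible. Fix $t\in W$, and let $x\in\delta w\mathbb Z$ be nearest to $\bar a-\eta_t$, so that $|x|\le1.2w$. Each center $\bar a+\tilde z_{t_B}=z_{t_B}+\bar a-\eta_{t_B}$ is within $2\delta w$ of $z_{t_B}+x$.

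It follows that $|G(\bar a)-\mathbb EF(x)|\le0.3$. By (3), $|wG(\bar a)+x|\le0.36w$. In particular the clipping is inactive, and $|a^{\rm new}-\eta_t|\le0.36w+\delta w\le w/2$. □

**Theorem 2.** *Under A1–A4, every $t$ satisfies $\|\tilde z_t-z_t\|_2\le C\sqrt{K\nu}$. When the means are given,*
$$\|\hat z_t-z_t\|_2\le C\min\{\sqrt{K\nu},\ \nu/s\}.$$

**Proof:** The first bound follows from Lemma 1 with $W=\{1,\dots,N\}$. If $\rho_0<10$, then $\sqrt{K\nu}\le C\nu/s$ and $\hat z=\tilde z$, so the second bound follows too.

Otherwise $\nu/s\le C\sqrt{K\nu}$, and it suffices to prove the bound $C\nu/s$. Let $W_0\supset\dots\supset W_{i_*}$ be the intervals containing $t$. We have $w_{i+1}=2^{-2/3}w_i>w_i/2$ and $w_{i_*}\le160\nu/s$. An update at level $i$ always moves the offset by at most $3w_i$.

On $\Omega_{W_0}$, the initial offset $0$ is good because $\eta_1=0$. There are three cases.

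1. If every $\Omega_{W_i}$ holds, Lemma 2 gives a final error of at most $w_{i_*}$.
2. If the first failure is at a level $i\ge1$, the offset entering that level is good. The final error is at most $w_i+3\sum_{j\ge i}w_j\le Cw_i$.
3. If $\Omega_{W_0}$ fails, the final error is at most $|\eta_t|+Cw_0$. By Lemma 1 and Cauchy–Schwarz, $\mathbb E[\eta_t^2;\Omega_{W_0}^c]\le Cw_0^2\rho_0^{-5}$.

The $\rho_i$ form a geometric sequence bounded below by $10$, so
$$\mathbb E(\hat z_t-z_t)^2\le w_{i_*}^2+C\sum_{i\le i_*}w_i^2\rho_i^{-5}=w_{i_*}^2+C\frac{\nu^2}{s^2}\sum_{i\le i_*}\rho_i^{-1}\le C\frac{\nu^2}{s^2}.\qquad\square$$

### C.2 The Lower Bound

The observations carry information about the local rate of change points, and also about their alignment with the means. We construct a prior on the locations and then separate these two kinds of information exactly.

Let $L=2^J$. Take independent uniform variables on $[0,1]$: one variable $U$, and one variable $U_I$ for each dyadic interval $I\subseteq\{1,\dots,L\}$. Put
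$$v_i=\frac U2+\frac1{2(J+1)}\sum_{I\ni i}U_I,\qquad X_i=\lfloor v_1+\dots+v_i\rfloor,\qquad b_i=X_i-X_{i-1}\in\{0,1\}.$$
Let $\pi$ be the law of the block of bits $(b_1,\dots,b_L)$.

**Lemma 3.** *For every integer $x$ and all $0\le i<i+\ell\le L$,*
$$\pi(X_L=x)\le\frac2L,\qquad \pi(X_{i+\ell}=x\mid b_1,\dots,b_i)\le\frac{8(J+1)}\ell .$$

**Proof:** Given all variables except $U$, the sum $v_1+\dots+v_L$ is uniform on an interval of length $L/2$. This gives the first bound.

For the second, choose a dyadic $I\subseteq\{i+1,\dots,i+\ell\}$ with $|I|\ge\ell/4$. Conditioning on all variables except $U_I$ determines $b_1,\dots,b_i$. It leaves $v_1+\dots+v_{i+\ell}$ uniform on an interval of length $|I|/(2J+2)$. □

Concatenate $M$ independent blocks to obtain $n=LM$ bits. Extend them by $b_{2n+1-i}=1-b_i$ for $1\le i\le n$, and now write $X_i=b_1+\dots+b_i$. Then
$$X_{2n-i}=n-i+X_i,\qquad0\le i\le n.\tag{4}$$

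A *window* consists of $2n$ cells of length $2\Delta$. Cell $i$ holds one regime if $b_i=0$, and two regimes of length $\Delta$ if $b_i=1$. By (4), a window always holds $3n$ regimes. Numbering them from zero, the two halves of cell $i$ have labels
$$i-1+X_{i-1}\qquad\text{and}\qquad i-1+X_i.\tag{5}$$

From now on assume $s\le1/8$. Diagonalize $\Sigma$, and let $\epsilon_j$ be $\Delta$ times its $j$th eigenvalue. Then $\sum_j\epsilon_j=s$ and $\sum_j\epsilon_j^2=1/\nu$.

The sums over half-cells, divided by $\sqrt\Delta$, are sufficient, since the residuals are independent noise. In coordinate $j$ they form the vector
$$\sqrt{\epsilon_j}\,\mathbf A_Xg_j+\mathcal N(0,I).$$
Here $g_j\in\mathbb R^{3n}$ is the standard normal vector of rescaled means, and $\mathbf A_X$ is the incidence matrix between half-cells and regimes. The matrix $\Gamma_X=\mathbf A_X\mathbf A_X^\top$ is block diagonal. Each $2\times2$ block is the identity or the all-ones matrix, so $\|\Gamma_X\|\le2$.

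Using conditionally independent noises, define
$$Y_j^{(1)}=\sqrt{2\epsilon_j}\,\mathbf A_Xg_j+\mathcal N(0,I-2\epsilon_j\Gamma_X),\qquad Y_j^{(2)}\sim\mathcal N(0,I+2\epsilon_j\Gamma_X).$$
Given $(X,g)$, the vector $(Y^{(1)}+Y^{(2)})/\sqrt2$ has the law of the sufficient statistics. It is therefore enough to prove a lower bound for estimators that see both parts.

The split has two useful properties. Given $X$ alone, $Y^{(1)}$ is standard normal. Also, given $X$, the part $Y^{(2)}$ is independent of $(g,Y^{(1)})$.

Let $\mathbb E_0$ refer to the law under which $(g,Y^{(1)})$ is standard normal and independent of $Y^{(2)}$, while $Y^{(2)}$ keeps its true marginal law. Let $\Lambda_X$ be the density of $(g,Y^{(1)})$ given $X$, relative to the standard normal law. For two paths, put
$$\mathcal I=\#\{1\le i\le n:X_i=X_i'\}.$$

**Lemma 4.** *For any fixed $X$ and $X'$, $\ \mathbb E_0[\Lambda_X\Lambda_{X'}]\le e^{16s(1+\mathcal I)}$.*

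**Proof:** Given $X$, the pair $(g_j,Y_j^{(1)})$ has covariance $I+E$, where
$$E=\sqrt{2\epsilon_j}\begin{pmatrix}0&\mathbf A_X^\top\\ \mathbf A_X&0\end{pmatrix},\qquad\|E\|<1.$$
By T2 and Sylvester's determinant identity,
$$\mathbb E_0[\Lambda_X\Lambda_{X'}]=\prod_j\det(I-2\epsilon_j\mathbf O)^{-1},\qquad \mathbf O=\mathbf A_X^\top\mathbf A_{X'}.$$
The entry $\mathbf O_{kl}$ counts the half-cells with label $k$ under $X$ and label $l$ under $X'$. Both labelings are nondecreasing. So if $\mathbf O_{kl}>0$, $\mathbf O_{k'l'}>0$ and $k<k'$, then $l\le l'$.

A permutation that contributes to the determinant must therefore be increasing on its set of non-fixed points. It also permutes that set, so the set is empty. Hence
$$\det(I-2\epsilon_j\mathbf O)=\prod_k(1-2\epsilon_j\mathbf O_{kk})\ge e^{-4\epsilon_j\operatorname{tr}\mathbf O},$$
where we used $2\epsilon_j\mathbf O_{kk}\le1/2$. Finally, (4) and (5) give $\operatorname{tr}\mathbf O\le4(1+\mathcal I)$. □

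Now let $X'$ be a conditionally independent copy of $X$ given $Y^{(2)}$. The vector $Y^{(2)}$ splits into $M$ independent pieces, each belonging to one block and its mirror image. Thus the $M$ pairs of corresponding blocks of $X$ and $X'$ are i.i.d. Let $\zeta_1,\dots,\zeta_M$ be the differences of their bit sums.

**Lemma 5.** *If $16\le L\le\nu/24$, the law of a pair of blocks is at most $2\,\pi\otimes\pi$. Moreover, for $1\le m\le M$,*
$$\sup_x\mathbb P(\zeta_1+\dots+\zeta_m=x)\le\frac C{L\sqrt m}.$$

**Proof:** Let $p_b$ be the density of one piece of $Y^{(2)}$ given its block $b$, and let $\bar p=\sum_b\pi(b)p_b$. The density of the pair $(b,b')$ relative to $\pi\otimes\pi$ is
$$\int\frac{p_bp_{b'}}{\bar p}\le\max_{b''}\int\frac{p_bp_{b'}}{p_{b''}},$$
by convexity of $x\mapsto1/x$.

The last integral factorizes over $2L$ cells and $D$ coordinates. In each factor, whiten by the covariance under $b''$. Then T2 applies with $2\times2$ matrices of norm at most $2\epsilon_j$, so the factor is at most $(1-4\epsilon_j^2)^{-1}\le e^{8\epsilon_j^2}$. The product is at most $e^{16L/\nu}\le2$.

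Lemma 3 now gives $\mathbb P(\zeta_1=x)\le4/L$, which settles $m=1$. It also shows that T3 applies with $\lambda=L/16$. Since $|\zeta_m|\le L$, for $m\ge2$ we obtain
$$\mathbb P(\zeta_1+\dots+\zeta_m=x)\le\frac4L\,\mathbb P(|\zeta_1+\dots+\zeta_{m-1}-x|\le L)\le\frac C{L\sqrt m}.\qquad\square$$

**Lemma 6.** *There is an absolute constant $c_1>0$ with the following property. If $16\le L\le\nu/24$ and*
$$s(J+1)^2\le c_1,\qquad s\sqrt M\le c_1,\tag{6}$$
*then $\mathbb Ee^{32s\mathcal I}\le2$.*

**Proof:** Put $\theta=e^{32s}-1\le Cs$ and $\mathcal H=8(J+1)^2$, so that $\sum_{\ell\le L}8(J+1)/\ell\le\mathcal H$. For small $c_1$ we have $\theta\mathcal H\le1/2$.

Let $\mathcal I_\beta$ count the coincidences in block $\beta$, and set $f_\beta=(1+\theta)^{\mathcal I_\beta}-1$. Let $\gamma(x)$ be the mean of $f_\beta$ when the paths enter the block with difference $x$.

To bound $\gamma$, replace the law of the pair by $2\,\pi\otimes\pi$ and expand $f_\beta$ over nonempty sets of coincidence times. Condition on the second path, and apply Lemma 3 to every coincidence after the first. This gives
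$$\gamma(x)\le2\theta\sum_{i=1}^L(\pi\otimes\pi)(x+X_i=X_i')\sum_{q\ge0}(\theta\mathcal H)^q .$$
Therefore $\sup_x\gamma(x)\le4\theta\mathcal H$ and $\sum_x\gamma(x)\le4\theta L$.

Given the first $\beta$ pairs of blocks, the mean of $f_{\beta+1}$ is thus at most $4\theta\mathcal H$. For $m\ge1$, Lemma 5 bounds the conditional mean of $f_{\beta+m+1}$ by $C\theta/\sqrt m$. These bounds sum to at most $4\theta\mathcal H+C\theta\sqrt M$, which is at most $1/2$ for small $c_1$.

Expand $e^{32s\mathcal I}=\prod_\beta(1+f_\beta)$ and sum over the last index first. The terms containing $q$ factors $f_\beta$ have total mean at most $2^{-q}$. Summing over $q\ge0$ proves the claim. □

**Theorem 3.** *There are absolute constants $c_2,L_0>0$ with the following property. Let $s\le1/8$, $L_0\le L\le\nu/24$, $M\ge4$ and $n/2\le i\le n$. Every estimator $\hat X$ based on the observations in the window satisfies*
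$$\mathbb E|\hat X-X_i|\ge c_2L\sqrt M .$$
*Under (6), this also holds for estimators that see the means.*

**Proof:** The difference $X_i-X_i'$ is the sum of at least $M/4$ of the variables $\zeta_\beta$ and an independent remainder. By Lemma 5, for every integer $r\ge1$,
$$\mathbb P(|X_i-X_i'|<r)\le\frac{Cr}{L\sqrt M}.\tag{7}$$

First let the means be given. Partition $\mathbb Z$ into bins $\mathsf b$ of $r$ consecutive integers, and put
$$Z_{\mathsf b}=\sum_X\mathbb P(X\mid Y^{(2)})\,\Lambda_X\,\mathbf 1\{X_i\in\mathsf b\}.$$
The event $|\hat X-X_i|<r/2$ places $X_i$ in one of two bins determined by $\hat X$. Hence
$$\begin{aligned}
\mathbb P(|\hat X-X_i|<r/2)&\le2\,\mathbb E_0\max_{\mathsf b}Z_{\mathsf b}\le2\Big(\mathbb E_0\sum_{\mathsf b}Z_{\mathsf b}^2\Big)^{1/2}\\
&\le2\Big(\mathbb E\big[e^{16s(1+\mathcal I)}\mathbf 1\{|X_i-X_i'|<r\}\big]\Big)^{1/2}\le C\Big(\frac r{L\sqrt M}\Big)^{1/4}.
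\end{aligned}$$
The third inequality is Lemma 4. The fourth uses Cauchy–Schwarz, Lemma 6 and (7).

Choose $r=\lfloor c'L\sqrt M\rfloor$, with $c'$ small enough that the right side is at most $1/2$. For large $L_0$ we have $r\ge1$. Then $\mathbb E|\hat X-X_i|\ge r/4$, as required.

If the means are hidden, $Y^{(1)}$ is independent of $(X,Y^{(2)})$. The same argument applies with $\Lambda_X\equiv1$, and it needs neither Lemma 4 nor Lemma 6. □

### C.3 From Labels to Locations

**Upper bounds.** Suppose $\|\hat z_t-z_t\|_2\le R$ for all $t$, with $R\ge1$. We have $T_k=\#\{t:z_t<k-\frac12\}$, and each label occupies at most $\alpha\Delta$ times. By Chebyshev's inequality,
$$\mathbb E|\hat T_k-T_k|\le\sum_t\mathbb P\big(|\hat z_t-z_t|\ge|z_t-k+\tfrac12|\big)\le2\alpha\Delta\sum_{j\ge0}\min\Big\{1,\frac{R^2}{(j+\frac12)^2}\Big\}\le C\Delta R.$$
Also $|\hat T_k-T_k|\le N\le C\Delta K$. Theorem 2 now gives both upper bounds.

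**Lower bounds.** We first record a consequence of A3. Suppose the first $m\le(K+1)/\alpha$ segments have lengths in $[\Delta,2\Delta]$. The remaining length then lies between $\Delta(K+1-m)$ and $\alpha\Delta(K+1-m)$, so the configuration can be completed to a member of $\mathcal T$.

Put $K'=\lfloor(K+1)/(3\alpha)\rfloor$. Let $L$ be the largest power of two not exceeding $\min\{\nu/24,K'/4\}$. Choose
$$M=\lfloor K'/L\rfloor\ \text{ in part 1},\qquad M=\min\{\lfloor K'/L\rfloor,\lfloor c_1^2/s^2\rfloor\}\ \text{ in part 2}.$$
For small $c$ and large $K_0$, we have $L\ge L_0$ and $M\ge4$. In part 2, condition (6) holds because $J+1\le\log_2(d/s^2)$ and $s\le c/(1+\ln d)^2$.

Place $\lfloor K'/n\rfloor$ independent windows consecutively from time $1$, and complete the sequence deterministically. This defines a prior on $\mathcal T$. Each window uses fixed sets of times and labels, so the data and means outside it are independent of everything inside it.

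Round a given estimator $\hat T$ to integers, which at most doubles its error. Set $\check z_t=\#\{k:\hat T_k<t\}$. Then
$$\sum_k|\hat T_k-T_k|\ge\sum_t|\check z_t-z_t|.$$
By (5), on the first half of cell $i+1$ of a window, $z_t$ equals $X_i$ plus a known constant. Theorem 3 therefore applies at no fewer than $\lfloor K'/n\rfloor n\Delta/2\ge K'\Delta/4$ times. The Bayes risk, and hence the minimax risk, is at least $c\Delta L\sqrt M$.

Finally, $L\asymp\min\{\nu,K\}$. In part 1 this gives $L\sqrt M\asymp\min\{K,\sqrt{K\nu}\}$. In part 2 it gives $L\sqrt M\asymp\min\{K,\sqrt{K\nu},\nu/s\}$. Substituting $\nu=d/s^2$ proves Theorem 1. □

## D Comparison and Scope

### D.1 Message Passing with a Uniform Location Prior

With the true parameters inserted, the sum-product recursion computes the exact posterior $Q$ of a location vector $T'$. We consider two priors.

- $T'$ is a uniformly chosen $K$-subset of $\{1,\dots,N-1\}$.
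- $T_1'$ is uniform on $\{1,\dots,N\}$, and $T_{j+1}'$ given $T_j'$ is uniform on $\{T_j',\dots,N\}$. This corresponds to the uniform transition rows in [S].

**Proposition 1.** *Assume A1–A4 and $K\ge\alpha$. There are $T\in\mathcal T$ and $k\le K$ such that, for either prior,*
$$\mathbb E\,Q\Big(|T_k'-T_k|\le\frac N{4\alpha^2}\Big)\le C\Big(s+\frac1K\Big).$$

**Proof:** Let $k=\lfloor(K+1)/\alpha\rfloor$. Give the first $k$ segments length $\Delta$, and complete the sequence as in Section C.3. Since $k\Delta/2\ge N/(4\alpha^2)$, it suffices to bound the posterior mass of $\mathcal A=\{T_k'\le3k\Delta/2\}$.

Under the first prior, the number of points up to $3k\Delta/2$ is hypergeometric with mean at most $3k/4$. It exceeds its mean by $x$ with probability at most $e^{-2x^2/K}$ (Hoeffding, 1963). Under the second prior, $3k\Delta/2\le N/4$, so $\mathcal A$ has probability at most $4^{-k}$. In both cases the prior mass of $\mathcal A$ is at most $e^{-k^2/(8K)}$.

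Let $P$ be the true law of $(u,y)$, and let $\bar P$ be its law when the locations are drawn from the prior. By convexity,
$$\mathrm{KL}(P\|\bar P)\le\sup_{T'}\tfrac12\sum_t\mathbb E|u_{z_t}-u_{z_t'}|^2\le N\operatorname{tr}\Sigma\le\alpha(K+1)s.$$
Under $\bar P$, a draw from $Q$ follows the prior. Applying the data processing inequality to the indicator of $\mathcal A$ gives
$$\mathbb E\,Q(\mathcal A)\cdot\frac{k^2}{8K}\le\alpha(K+1)s+\ln2 .\qquad\square$$

So for small fixed $s$ and large $K$, this posterior places most of its expected mass at a distance of order $N$ from the truth. On the same data, the estimator of Section B.2 has an expected error bounded independently of $K$.

### D.2 Scope of the Results

Step 1 uses neither $K$ nor the means. Since $z_N=K$, Theorem 2 also shows that $\tilde z_N$ estimates the number of change points, with root mean square error at most $C\sqrt{Kd}/s$.

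The results require normal means and noise, known $\Sigma$, $\Delta$ and noise level, and comparable spacings. They do not cover covariance changes or locations chosen after seeing the means. The lower bound with given means is proved only for $s\le c/(1+\ln d)^2$. Proposition 1 concerns fixed transition matrices and says nothing about learned ones.

## References

[S] The source paper, on variational change point detection with location transition matrices, Appendices A–D.

Arias-Castro, E., Candès, E. J., Helgason, H. & Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* 36.

Arias-Castro, E. & Zheng, L. (2020). Template matching and change point detection by M-estimation. arXiv:2009.04072.

Benjamini, I., Pemantle, R. & Peres, Y. (1998). Unpredictable paths and percolation. *Ann. Probab.* 26.

Berlind, D., Cappello, L. & Madrid Padilla, O. H. (2025). A Bayesian framework for change-point detection with uncertainty quantification. arXiv:2507.01558.

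Chatterjee, S. & Zeitouni, O. (2018). Thresholds for detecting an anomalous path from noisy environments. *Ann. Appl. Probab.* 28.

Eichinger, B. & Kirch, C. (2018). A MOSUM procedure for the estimation of multiple random change points. *Bernoulli* 24.

Häggström, O. & Mossel, E. (1998). Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions. *Ann. Probab.* 26.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

Rogozin, B. A. (1961). An estimate for concentration functions. *Theory Probab. Appl.* 6.

Spilker, J. J. (1963). Delay-lock tracking of binary signals. *IEEE Trans. Space Electron. Telem.* 9.

Verzelen, N., Fromont, M., Lerasle, M. & Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* 51.

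Wang, D., Yu, Y. & Rinaldo, A. (2020). Univariate mean change point detection: penalization, CUSUM and optimality. *Electron. J. Stat.* 14.

Wu, Y., Xu, J. & Yu, S. H. (2023). Testing correlation of unlabeled random graphs. *Ann. Appl. Probab.* 33.
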